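\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\jt}{\langle\theta\rangle}
\newcommand{\Lt}{\mathbb{L}^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Simulation Cost of Likelihood-Free Variational Inference:
Transport-Designed Multi-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
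We consider variational posterior estimation when the likelihood and its gradient can only be estimated by simulation. The nested multi-time-scale algorithm of Li, Lin and Peng has mean absolute error $O\big(\frac{\beta_k}{\alpha_k}+\sqrt{\frac{\alpha_k}{N}}+\sqrt{\frac1M}\big)$, a bound that is at best of order $B^{-1/5}$ after $B=kMN$ simulator runs. Debiasing methods reach the order $B^{-1/2}$ when the likelihood is not too small. We determine the exact constant. We construct a multi-time-scale algorithm with root mean square error at most $(\W_*+o(1))B^{-1/2}$, where $\W_*$ is the value of a weighted optimal transport problem. For nondegenerate noise, we prove that no adaptive algorithm based on independent runs has a smaller local minimax constant. The result holds in every dimension under two moments, and it needs neither concavity nor a positive lower bound on the likelihood. In a Gaussian location model the gain is polynomial: our algorithm keeps the rate $B^{-1/2}$ in a regime where nested and multilevel sampling from the variational family provably cannot, and the regime extends up to the threshold beyond which no algorithm can.
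\end{abstract}

\section{Introduction}

Likelihood-free parameter estimation is the task of fitting a stochastic model that can be simulated but whose likelihood has no closed form. In posterior density estimation (PDE), one chooses a variational family $q_\lambda$ and seeks the maximizer $\bar\lambda$ of the evidence lower bound (ELBO). For many models, one simulator run gives unbiased estimates of the likelihood and of its gradient \citep{peng2018,peng2020}. The ELBO gradient involves the logarithm of the first quantity or the ratio of the two, so direct substitution is biased.

\citet{li2024} remove this bias with a nested multi-time-scale (NMTS) stochastic approximation (SA) algorithm. They fix $M$ outer samples and track the score at each of them by a linear recursion with step size $\alpha_k$ and batch size $N$. The parameter $\lambda$ moves with a smaller step size $\beta_k$. Their main rate theorem (Section 4.4 of their paper), in the form that includes the outer error, states that
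\begin{equation}\label{eq:source}
\E\|\lambda_k^M-\bar\lambda\|=O\Big(\frac{\beta_k}{\alpha_k}\Big)+O\Big(\sqrt{\frac{\alpha_k}{N}}\Big)+O\Big(\sqrt{\frac1M}\Big).
\end{equation}
It assumes a strongly concave objective and a likelihood bounded away from zero. The algorithm makes $B=kMN$ simulator runs. Since $\beta_k$ is at least of order $1/k$, the bound is at least of order $(kN)^{-1/3}+M^{-1/2}$, and hence at least of order $B^{-1/5}$.

A better order is already available. An unbiased gradient estimator with finite variance and finite expected cost, such as the multilevel estimator of \citet{he2022}, gives an error of order $B^{-1/2}$ in a Robbins--Monro iteration for a strongly concave ELBO. Two questions remain. What is the smallest possible constant in front of $B^{-1/2}$? And what happens when the likelihood tends to zero in the tails, as it does in the Gaussian examples used to test these methods?

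We answer both by treating the problem as one of experimental design. An algorithm can choose where to run the simulator. It can also choose, at each point, how much weight to put on the log-likelihood and how much on its gradient, because integration by parts moves weight from one to the other along a vector field. Optimizing both choices gives a minimal-flow problem with value $\W_*$. Our transport-designed multi-time-scale (TMTS) algorithm learns the flow from a short pilot. It then runs a restarted form of the ratio-free recursion of \citet{li2024} at the points that the flow selects.

The paper makes three contributions.
\begin{itemize}
\item \textbf{A sharp upper bound.} With at most $B$ runs, TMTS satisfies
\[
\E\|\hat\lambda_B-\bar\lambda\|^2\le\frac{\W_*^2+o(1)}{B}
\]
(Theorem \ref{thm:upper}). Strong concavity is replaced by a unique nondegenerate maximum. The lower bound on the likelihood is replaced by a tail condition.
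\item \textbf{A matching lower bound.} For nondegenerate noise, no adaptive algorithm has a local minimax constant below $\W_*^2$ (Theorem \ref{thm:lower}). The least favorable perturbation of the likelihood is the Kantorovich potential of the flow problem.
\item \textbf{A polynomial gain and a sharp tail threshold.} In a Gaussian location model with variational variance $\sigma^2$, TMTS has error $O(B^{-1/2})$ whenever $\sigma^2<1$. For $\frac12<\sigma^2<1$, NMTS and standard multilevel schemes have worst-case error at least $B^{-1/(1+2\sigma^2)-o(1)}$. For $\sigma^2>1$, no algorithm attains $B^{-1/2}$ (Theorem \ref{thm:gap}).
\end{itemize}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:setting} describes the problem and the algorithm. Section \ref{sec:theory} states the upper and lower bounds, Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

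\section{Related Works}\label{sec:related}

\textbf{Likelihood-free parameter estimation.}
Generalized likelihood ratio (GLR) estimators of a density and its derivatives are due to \citet{peng2018,peng2020}. Variational Bayes with an estimated likelihood was studied by \citet{tran2017}. Smooth functions of a mean can be estimated without bias by randomized multilevel Monte Carlo \citep{blanchetglynn2015} or by randomly truncated Taylor series \citep{blanchetchen2015,chopin2024}. \citet{he2022} apply the first method to the ELBO, assuming positive likelihood estimates whose relative error has more than two moments. \citet{hu2021} show that multilevel gradient methods can match the complexity order of unbiased stochastic gradient descent. These works give the order $B^{-1/2}$. To our knowledge, the optimal constant and the tail threshold were not known.

\textbf{Multi-time-scale algorithms.}
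\citet{mokkadem2006} prove central limit theorems for two-time-scale SA. Mean square rates $O(1/k)$ hold under local linearity \citep{han2024}, with operator averaging \citep{doan2024}, and with bias tracking in a local normal form \citep{sarkar2026}. Such results concern a fixed finite system, so they do not remove the outer term in \eqref{eq:source}. Our inner estimator combines the recursion of \citet{li2024} with a constant step and iterate averaging \citep{polyak1992,bach2013}. When unrolled, it is a truncated Neumann series with independent factors, as in the Taylor-series estimators above.

\textbf{Gradient estimators and optimal design.}
\citet{jankowiak2018} relate pathwise gradients to the transport equation. \citet{parmas2021} show that the single-sample estimators combining score-function and reparameterization terms are parameterized by a flow field and a sampling density. We use their parameterization. What we add is the optimal choice under simulation noise, an algorithm that attains it, and optimality among all adaptive procedures. Our duality is an infinite-dimensional relative of Elfving's theorem \citep{elfving1952,sagnol2011}, with a primal problem of the type introduced by \citet{beckmann1952}. The lower bound follows the hardest-subproblem principle \citep{donoho1994} and the van Trees argument \citep{gill1995}.

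\section{Problem Setting and Algorithm Design}\label{sec:setting}

Vector norms are Euclidean and matrix norms are Frobenius unless marked otherwise. We write $\jt=1+\|\theta\|$ and $\|V\|_\Sigma=\|V\Sigma^{1/2}\|$. Integrals with no stated measure are Lebesgue integrals in $\theta\in\R^d$.

\subsection{Posterior Density Estimation under a Simulation Budget}

Fix observations $Y_1,\dots,Y_T$. Put $p_t(\theta)=p(Y_t|\theta)$ and $\ell_t=\log p_t$. For $\lambda\in\Lambda\subset\R^l$, the ELBO is
\[
L(\lambda)=R(\lambda)+\int q_\lambda\sum_{t=1}^T\ell_t,\qquad
R(\lambda)=\E_{q_\lambda}[\log p_{\rm prior}(\theta)-\log q_\lambda(\theta)].
\]
The function $R$ is known. Let $\bar\lambda$ maximize $L$, and let $H=-\nabla^2L(\bar\lambda)$.

For $f=(f_1,\dots,f_T)$, write $Jf=(f_t,\nabla f_t)_{t\le T}\in\R^m$, where $m=T(d+1)$. A \emph{simulator} is a Markov kernel $P=(P_\theta)$. One run at $\theta$ returns
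\[
Z=(G_{2,t},G_{1,t})_{t\le T}\sim P_\theta,\qquad \E_\theta Z=Jp(\theta).
\]
As in \citet{li2024}, $G_{2,t}$ estimates $p_t$ and $G_{1,t}$ estimates $\nabla p_t$. The coordinates may be dependent, and $G_{2,t}$ may be negative.

An \emph{algorithm with budget $B$} makes at most $B$ runs and returns an estimate of $\bar\lambda$. Each query point may depend on earlier outputs and on private randomness. Every run uses fresh simulation randomness. Only runs are counted, so computations with known functions are free.

Define $F((x_t,y_t)_t)=(\log x_t,\,y_t/x_t)_t$. The quantity needed at each point is $D=J\ell=F(Jp)$. The linearized error of one run, and its covariance, are
\begin{equation}\label{eq:xi}
\xi=F'(Jp)(Z-Jp)=\Big(\frac{G_{2,t}}{p_t}-1,\ \frac{G_{1,t}-G_{2,t}\nabla\ell_t}{p_t}\Big)_{t\le T},
\qquad \Sigma(\theta)=\E_\theta\,\xi\xi^\top .
\end{equation}

\subsection{Flows and the Transport Cost}

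A \emph{flow} is a tuple $v=(v_t)_{t\le T}$ of compactly supported $C^1$ maps $v_t:\R^d\to\R^{l\times d}$. For $w:\R^d\to\R^l$, define the $l\times m$ matrix field
\[
V[w,v]=\big(w+\Div v_t,\ v_t\big)_{t\le T},
\]
where the divergence is taken row by row. Integration by parts gives
\begin{equation}\label{eq:parts}
\int V[w,v]\,Jf=\int w\sum_tf_t
\end{equation}
for every $f\in C^1$ with $\int\|w\|\|f\|<\infty$. In particular, $\nabla L(\lambda)=\nabla R(\lambda)+\int V[\nabla_\lambda q_\lambda,v]D$ for every flow. The choice $v=0$ is the score-function formula. Reparameterization corresponds to a field with $\Div v_t=-\nabla_\lambda q_\lambda$.

Suppose that $B$ runs are spread with density $\nu$ and used to estimate $\int VD$. The linearized simulation error has total variance $B^{-1}\int\|V\|_\Sigma^2/\nu$. By the Cauchy--Schwarz inequality, its minimum over $\nu$ is $B^{-1}(\int\|V\|_\Sigma)^2$. This motivates the \emph{transport cost}
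\begin{equation}\label{eq:W}
\W_*=\inf_v\W(v),\qquad \W(v)=\int\big\|V[w_*,v]\big\|_{\Sigma},\qquad w_*=H^{-1}\nabla_\lambda q_{\bar\lambda}.
\end{equation}
The signed mass $w_*$ can be removed in place, at a price set by the noise in the likelihood, or moved, at a price set by the noise in its gradient.

\subsection{The TMTS Algorithm}

The algorithm takes a continuous \emph{envelope} $b:\R^d\to[1,\infty)$ such that $1/p_t$ is bounded by an unknown multiple of $b$. Under the positivity assumption of \citet{li2024}, one takes $b\equiv1$. It also takes an integer \emph{resolution} $r=r_B\to\infty$. All definitions are meant for large $B$. Set
\[
\kappa=\lceil\log B\rceil,\qquad h=e^{-\sqrt\kappa},\qquad \nu_0\propto\jt^{-d-1},
\]
where $\nu_0$ is a probability density. Let $\varrho=\varrho_r$ be the largest number in $[0,r]$ such that $b\le r$ on $\{\|\theta\|\le\varrho\}$. Then $\varrho_r\to\infty$.

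Fix a sequence of smooth flows such that every flow is a $C^1$ limit of members of the sequence with a common compact support. Among the first $r$ members, take those supported in $\{\|\theta\|\le\varrho_r\}$ with $C^2$ norm at most $r$. Let $\mathcal V_r$ be the convex hull of these members and $0$.

\textbf{Fast time scale.} At a point $\theta$, put
\[
\alpha=\frac1{\kappa b(\theta)},\qquad n_0=\lceil b(\theta)^2\rceil\kappa^3,\qquad n_1=\kappa n_0,\qquad n=n(\theta)=n_0+n_1 .
\]
Given inputs $(U_i,W_i)_{i\le n}$, define
\begin{equation}\label{eq:fast}
x_0=0,\qquad x_i=x_{i-1}+\alpha(U_i-W_ix_{i-1}),\qquad \bar x(U,W)=\frac1{n_1}\sum_{i=n_0}^{n-1}x_i .
\end{equation}
From one set of $n(\theta)$ runs at $\theta$, compute
\begin{equation}\label{eq:Dhat}
\hat D=\Big(\int_0^1\bar x\big(G_{2,t}-1,\ 1+s(G_{2,t}-1)\big)\,ds,\ \ \bar x(G_{1,t},G_{2,t})\Big)_{t\le T}.
\end{equation}
The first entry uses $\log p=\int_0^1\frac{p-1}{1+s(p-1)}ds$. Its integrand is a polynomial in $s$, so the integral can be evaluated exactly.

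\textbf{Pilot.} Partition $\R^d$ into cubes of side $h$, called cells. In each cell that meets $\{\|\theta\|\le\kappa\}$, run the simulator at $\lceil B^{3/4}\rceil$ independent uniform points. Let $\tilde z=(\tilde p_t,\tilde g_t)_t$ and $\tilde\Gamma$ be the empirical mean and covariance of $Z1\{\|Z\|\le B^{1/8}\}$. Keep the cell if $\min_t\tilde p_t\ge h$. On a kept cell, set
\[
\tilde D=F(\tilde z),\qquad \tilde\ell_t=\log\tilde p_t,\qquad \tilde\Sigma=F'(\tilde z)\tilde\Gamma F'(\tilde z)^\top,
\]
and set these functions to zero elsewhere. Let $\tilde\lambda$ maximize $\tilde L=R+\int q_\lambda\sum_t\tilde\ell_t$ over $\Lambda$. Put $\tilde H=-\nabla^2\tilde L(\tilde\lambda)$, replaced by the identity if it is not positive definite. Finally, put
\[
w_\lambda=\tilde H^{-1}\nabla_\lambda q_\lambda,\qquad \tilde\Lambda=\{\lambda\in\Lambda:\|\lambda-\tilde\lambda\|\le1/\kappa\}.
\]

\textbf{Design.} Let $\Omega$ be the union of the cells that meet $\{\|\theta\|\le\varrho\}$. On each cell of $\Omega$, let $\bar V_v$ be the value of $V[w_{\tilde\lambda},v]$ at the center. Solve the finite-dimensional second-order cone program
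\begin{equation}\label{eq:design}
\tilde v\in\arg\min_{v\in\mathcal V_r}\tilde\W(v),\qquad \tilde\W(v)=\int_\Omega\|\bar V_v\|_{\tilde\Sigma}.
\end{equation}
Let $\nu_1$ be the probability density proportional to $(\|\bar V_{\tilde v}\|_{\tilde\Sigma}+1/\kappa)1_\Omega$. The runs will be spread according to $\nu=(1-1/\varrho)\nu_1+\nu_0/\varrho$. A visit to $\theta$ costs $n(\theta)$ runs, so we define
\[
\Theta_B=\Big\{b^2\le \frac B{\kappa^8}\Big\},\quad
\bar n=\Big(\int_{\Theta_B}\frac\nu n\Big)^{-1},\quad
\pi=\frac{\bar n\,\nu}{n}1_{\Theta_B},\quad
K=\Big\lfloor\frac{(1-2/\kappa)B}{\bar n}\Big\rfloor .
\]
The slow time scale makes $K$ visits drawn from $\pi$, as shown in Algorithm \ref{alg}.

\begin{algorithm}[h]
\small
\caption{(TMTS for PDE)}\label{alg}
\begin{algorithmic}[1]
\State Input: budget $B$, envelope $b$, resolution $r$.
\State Run the pilot, solve \eqref{eq:design}, and set $\lambda_0=\tilde\lambda$.
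\For{$k=1,\dots,K$}
\State Draw $\theta_k\sim\pi$. Exit the loop if $n(\theta_k)$ further runs would exceed the budget.
\State Compute $\hat D_k$ at $\theta_k$ by \eqref{eq:Dhat}. With $V_k=V[w_{\lambda_{k-1}},\tilde v]$, update
\[
S_k=\tilde H^{-1}\nabla R(\lambda_{k-1})+\int V_k\tilde D+\frac{V_k(\theta_k)\big(\hat D_k-\tilde D(\theta_k)\big)}{\pi(\theta_k)},
\qquad
\lambda_k=\Pi_{\tilde\Lambda}\Big(\lambda_{k-1}+\frac{S_k}{k}\Big),
\]
\Statex \hspace{\algorithmicindent}where $\Pi_{\tilde\Lambda}$ is the Euclidean projection.
\EndFor
\State Output: the last iterate, denoted $\hat\lambda_B$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We first analyze the inner layer, then state the upper bound, and then the lower bound. A function is \emph{rapidly decreasing} if it is $O(\jt^{-j})$ for every $j$. The letters $c$ and $C$ denote positive constants that do not depend on $B$ or $\theta$ and may change from line to line.

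\begin{assumption}\label{ass:main}\leavevmode
\begin{flushleft}
\textbf{(1)}: $\sup_\theta\E_\theta\|Z\|^2<\infty$. Each $p_t$ is positive and $C^2$, and $\nabla^2\ell_t$ grows at most polynomially.\\
\textbf{(2)}: $\Lambda$ is compact and convex, $R$ is $C^2$, and $q_\lambda(\theta)$ is $C^2$ in $(\lambda,\theta)$. The density $q_\lambda(\theta)$ and its partial derivatives of order at most two are rapidly decreasing, uniformly in $\lambda\in\Lambda$.\\
\textbf{(3)}: The maximizer $\bar\lambda$ is unique and interior, and $H$ is positive definite.\\
\textbf{(4)}: $\inf_{\theta,t}b(\theta)p_t(\theta)>0$, and $b\,\|\nabla_\lambda q_\lambda\|$ is rapidly decreasing, uniformly for $\lambda$ in some neighborhood of $\bar\lambda$.
\end{flushleft}
\end{assumption}

The moment condition is that of \citet{li2024}. We add the polynomial growth in (1) and the decay in (2). The latter holds for Gaussian families and their finite mixtures on compact sets of nonsingular parameters. Condition (3) replaces strong concavity. Condition (4) says that the variational density has lighter tails than each single-observation likelihood. If the likelihood is bounded below, then (4) follows from (2) with $b\equiv1$. Under Assumption \ref{ass:main}, $\W_*\le\W(0)\le C\int b\|\nabla_\lambda q_{\bar\lambda}\|<\infty$.

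\subsection{Inner Layer Estimator and Its Asymptotic Analysis}

\begin{proposition}\label{prop:inner}
Under Assumption \ref{ass:main}, for all large $B$ and all $\theta$,
\[
\|\E_\theta\hat D-D\|\le e^{-c\kappa^2}\|D\|,\qquad
\Big\|\hat D-D-\frac1{n_1}\sum_{i=n_0+1}^{n}\xi_i\Big\|_{\Lt}\le\frac{C\,b(\theta)\jt^C}{\sqrt{n_1\kappa}},
\]
where $\xi_i$ is \eqref{eq:xi} evaluated at the $i$th run.
\end{proposition}

Thus $\hat D$ has the first-order variance of the plug-in estimator, while its bias is smaller than every power of $1/B$. At a fixed point this takes only $O(\log^4B)$ runs. The algorithm can therefore visit $B^{1-o(1)}$ points, and a crude pilot is enough to suppress the outer variance. This is why we need no smoothness that grows with $d$. The proof is in Appendix \ref{app:inner}.

\subsection{$\mathbb L^2$ Convergence Rate}

Let $\U_\delta$ be the set of simulators $P'$ with the following two properties. First, $|dP'_\theta/dP_\theta-1|\le\delta$ for every $\theta$. Second, the mean of $P'_\theta$ is $Jp'(\theta)$ for positive $C^2$ functions $p'_t$ with $\|\log p'_t-\ell_t\|_{C^2(\R^d)}\le\delta$. For small $\delta$, conditions (1)--(3) imply that the ELBO of $P'$ has a unique maximizer $\bar\lambda(P')$.

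Define
\[
\omega(\tau)=\int\nu_0\,\E_\theta\big[\|Z\|^21\{\|Z\|>\tau\}\big].
\]
Call the resolution \emph{admissible} if $r_B\to\infty$, $r_B\le\log\log B$, and $r_B^j\,\omega(B^{1/8})\to0$ for every $j$. Since $\omega(\tau)\to0$ by dominated convergence, every sufficiently slow sequence is admissible. The universal choice $r_B=\lfloor\log\log B\rfloor$ is admissible whenever $\sup_\theta\E_\theta\|Z\|^2\log^\gamma(e+\|Z\|)<\infty$ for some $\gamma>0$.

\begin{theorem}[Sharp convergence rate]\label{thm:upper}
Let Assumption \ref{ass:main} hold, and let $r_B$ be admissible. For every sequence $\delta_B\to0$, Algorithm \ref{alg} satisfies
\[
\limsup_{B\to\infty}\ \sup_{P'\in\U_{\delta_B}}B\,\E_{P'}\|\hat\lambda_B-\bar\lambda(P')\|^2\le\W_*^2 .
\]
In particular, $\E\|\hat\lambda_B-\bar\lambda\|\le(\W_*+o(1))B^{-1/2}$.
\end{theorem}

In contrast with \eqref{eq:source}, neither the tracking error nor the outer sampling error appears at first order. The constant does not depend on the envelope $b$. The algorithm is not given $p$, $\Sigma$, $H$ or the constants in Assumption \ref{ass:main}.

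The proof, in Appendix \ref{app:upper}, has three steps. (i) Outside an event of probability $o(1/B)$, the pilot locates $\bar\lambda$ and estimates the cell averages of $\Sigma$. (ii) The weights and the design are nearly constant on cells, so these averages determine the true variance, and no continuity of $\Sigma$ is needed. (iii) The slow recursion is a stochastic Newton iteration with bias $o(B^{-1/2})$, so it averages the gradient noise without loss.

\subsection{Lower Bound for All Algorithms}

The lower bound requires the noise to be nondegenerate.

\begin{assumption}\label{ass:noise}\leavevmode
\begin{flushleft}
\textbf{(1)}: $\Cov_\theta(Z)$ is continuous in $\theta$ and positive definite, and $\|Z\|^2$ is uniformly integrable as $\theta$ ranges over any compact set.\\
\textbf{(2)}: For all $\theta$, all unit vectors $e\in\R^d$, and all $a_t\in\R$ and $u_t\in\R^d$,
\[
\Var_\theta\Big(\sum_t(e^\top u_t)G_{2,t}\Big)\le C\jt^2\,\Var_\theta\Big(\sum_t\big(a_tG_{2,t}+u_t^\top G_{1,t}\big)\Big).
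\]
\end{flushleft}
\end{assumption}

Condition (2) restricts only the behavior at infinity. It holds if $\Cov_\theta(Z)\succeq cI$, and it also holds for the GLR estimators of Section \ref{sec:gauss}, whose covariance degenerates in the tails.

For $\Phi=(\phi^1,\dots,\phi^l)$ with $\phi^j:\R^d\to\R^T$, let $J\Phi$ be the $m\times l$ matrix with columns $J\phi^j$. Put $\mathcal A(\Phi)=\sum_j\int w_{*,j}\sum_t\phi^j_t$.

\begin{proposition}\label{prop:dual}
Under Assumptions \ref{ass:main} and \ref{ass:noise},
\[
\W_*=\sup\big\{\mathcal A(\Phi):\ \Phi\in C_c^\infty,\ \ \|\Sigma(\theta)^{-1/2}J\Phi(\theta)\|\le1\text{ for all }\theta\big\}.
\]
\end{proposition}

When $T=l=1$ and $\Sigma=I$, the constraint reads $\phi^2+\|\nabla\phi\|^2\le1$, so $\W_*$ is a Kantorovich--Rubinstein norm of $w_*$. In general, $\Phi$ is a perturbation of the log-likelihood and $\mathcal A(\Phi)$ measures its effect on $\bar\lambda$. The constraint says that one run carries at most one unit of Fisher information about the perturbation, wherever the run is made. Adaptivity therefore cannot help.

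\begin{theorem}[Optimality]\label{thm:lower}
Let Assumptions \ref{ass:main} and \ref{ass:noise} hold. If $\delta_B\to0$ and $\delta_B\sqrt B\to\infty$, then
\[
\lim_{B\to\infty}\ \inf_{\hat\lambda}\ \sup_{P'\in\U_{\delta_B}}B\,\E_{P'}\|\hat\lambda-\bar\lambda(P')\|^2=\W_*^2 .
\]
The infimum is over all algorithms with budget $B$, including those that know $P$.
\end{theorem}

Algorithm \ref{alg} attains this limit by Theorem \ref{thm:upper}. The proofs for this subsection are in Appendix \ref{app:lower}.

\begin{remark}
The lower bound concerns black-box use of independent runs. Common random numbers and quasi-Monte Carlo inputs use further structure of the simulator and are outside this model. The upper bound is asymptotic: its $o(1)$ term may decay slowly, and the pilot grid is exponentially large in $d$. Maximum likelihood estimation, where $q_\lambda$ is a point mass, is not covered by Assumption \ref{ass:main}.
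\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The Gaussian Location Model}\label{sec:gauss}

Let $Y=X+\theta$ with $X\sim\mathcal N(0,1)$, and let the prior be $\mathcal N(0,\sigma_0^2)$. Then $p_t(\theta)=\varphi(Y_t-\theta)$, where $\varphi$ is the standard normal density. The GLR estimators are
\begin{equation}\label{eq:glr}
G_{2,t}=-X\,1\{X+\theta\le Y_t\},\qquad G_{1,t}=(1-X^2)\,1\{X+\theta\le Y_t\}.
\end{equation}
This is the PDE test model of \citet{li2024}. Since $\inf_\theta p_t(\theta)=0$, it does not satisfy their positivity assumption.

\begin{proposition}\label{prop:gauss}
Suppose that the $Y_t$ are distinct. Let $q_\lambda=\mathcal N(\mu,\sigma^2)$, where either $\lambda=(\mu,\sigma^2)$, or $\lambda=\mu$ and $\sigma<1$ is fixed. Let $\Lambda$ be a compact convex set of such parameters, with $\sigma>0$, that contains the optimum in its interior. Then Assumptions \ref{ass:main} and \ref{ass:noise} hold with $b(\theta)=e^{\gamma\theta^2}$ for any $\gamma\in(\frac12,\frac1{2\bar\sigma^2})$, where $\bar\sigma^2<1$ is the variance of $q_{\bar\lambda}$.
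\end{proposition}

Now take $T=1$, $Y_1=0$, $\Lambda=[-1,1]$ and $q_\lambda=\mathcal N(\lambda,\sigma^2)$. Call an algorithm \emph{$q$-sampling} if each of its $B$ queries has the form $\lambda_i+\sigma u_i$, where $\lambda_i\in\Lambda$ is arbitrary and the marginal law of $u_i$ is $\mathcal N(0,1)$. The $u_i$ may be dependent or repeated, and the final estimator is unrestricted. With independent inner runs, this class contains NMTS for every choice of step sizes, $M$ and $N$, and every averaged version of it. It also contains multilevel schemes whose level is drawn independently of the outer sample, as in \citet{he2022}, stopped after $B$ runs.

\begin{theorem}\label{thm:gap}
In this model, let $\mathcal R_B=\sup_{P'\in\U_{1/\log B}}\E_{P'}|\hat\lambda-\bar\lambda(P')|$.
\begin{enumerate}
\item If $\sigma^2<1$, then TMTS has $\mathcal R_B\le(\W_*+o(1))B^{-1/2}$.
\item Every $q$-sampling algorithm has $\mathcal R_B\ge B^{-1/(1+2\sigma^2)-o(1)}$.
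\item Every algorithm has $\mathcal R_B\ge B^{-1/(2\sigma^2)-o(1)}$.
\end{enumerate}
\end{theorem}

For $\frac12<\sigma^2<1$, TMTS thus improves the exponent, by an amount approaching the gap between $\frac13$ and $\frac12$. This range is natural. The exact posterior has variance $\sigma_0^2/(1+\sigma_0^2)$, which lies in it whenever $\sigma_0>1$. Part 3 shows that the tail threshold in Assumption \ref{ass:main}(4) is sharp in this model. Both results are proved in Appendix \ref{app:examples}.

\subsection{The Gain from Choosing the Flow}

Optimal allocation alone does not reach $\W_*$, even when the likelihood is bounded below. Take $d=l=T=1$, $p_1\equiv1$, $Z\sim\mathcal N((1,0),I)$, a standard normal prior and $\Lambda=[-1,1]$. Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and put
\[
q_\lambda(\theta)=q(\theta-\lambda),\qquad q=\epsilon\varphi_\epsilon+(1-\epsilon)\varphi_{1/\epsilon},\qquad 0<\epsilon<1 .
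\]
Then $H=1$, $\Sigma=I$ and $w_*=-q'$. The score-function choice $v=0$ costs $\int|q'|=2q(0)\ge2\varphi(0)>0.79$. The reparameterization choice $v=q$ costs $\int q=1$. The choice $v=\epsilon\varphi_\epsilon$ costs at most $\epsilon+2\epsilon\varphi(0)<2\epsilon$. Cutting these fields off at a large radius changes their costs by an arbitrarily small amount. Hence $\W_*<2\epsilon$, and both classical choices lose an unbounded factor as $\epsilon\to0$.

\section{Conclusion}\label{sec:conclusion}

For likelihood-free variational inference from $B$ independent simulator runs, the local minimax mean square error is $(\W_*^2+o(1))/B$, where $\W_*$ is a transport cost determined by the variational family, the curvature of the ELBO and the simulation noise. A ratio-free multi-time-scale algorithm attains it without concavity and without a lower bound on the likelihood. Finite-budget guarantees for practical flow classes, and the corresponding limit under common random numbers, remain open.

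\appendix
\section*{\Large Appendix}

In Appendices \ref{app:inner} and \ref{app:upper}, fix any sequence $P_B\in\U_{\delta_B}$ with $\delta_B\to0$. There, $p,\ell,D,\xi,\Sigma,L,\bar\lambda$ and all expectations refer to $P_B$. The corresponding objects for $P$ carry the superscript $\circ$. The symbols $H,w_*,\W,\W_*$ and $\omega$ always refer to $P$. All statements are for large $B$. With constants that do not depend on $P_B$,
\begin{equation}\label{eq:unif}
\E_\theta\|Z\|^2\le C,\qquad p_t\ge c/b,\qquad \|\nabla^j\ell_t\|\le C\jt^C\quad(j=0,1,2).
\end{equation}
In particular, $Jp$ is bounded. Moreover, $L\to L^\circ$ in $C^2(\Lambda)$ and $\Sigma\to\Sigma^\circ$ uniformly on compact sets.

We also use a consequence of Assumption \ref{ass:main}(3) and compactness, which we call \emph{stability}. There is a ball around $\bar\lambda^\circ$ on which every function sufficiently close to $L^\circ$ in $C^2(\Lambda)$ is strongly concave, with a fixed modulus. Every such function has a unique maximizer over $\Lambda$, and it lies in the interior of the ball.

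\section{Proof of the Inner Layer Expansion}\label{app:inner}

\begin{lemma}\label{lem:lsa}
Let $(U_i,W_i)$ be i.i.d.\ and square integrable, with $W_i$ scalar, $\E W_i=\mu>0$ and $\E W_i^2\le C_2$. Let $0<\alpha\le\mu/(2C_2)$, and put
\[
x^*=\frac{\E U_1}{\mu},\qquad \zeta_i=U_i-W_ix^*,\qquad
\Delta^2=e^{-\alpha\mu n_0}\|x^*\|^2+\frac{2\alpha}{\mu}\E\|\zeta_1\|^2 .
\]
Then the average in \eqref{eq:fast} satisfies $\|\E\bar x-x^*\|\le e^{-\alpha\mu n_0}\|x^*\|$ and
\[
\Big\|\bar x-x^*-\frac1{\mu n_1}\sum_{i=n_0+1}^n\zeta_i\Big\|_{\Lt}
\le\frac{\Delta}{\mu\sqrt{n_1}}\Big(\sqrt{C_2}+\frac2{\alpha\sqrt{n_1}}\Big).
\]
\end{lemma}

\begin{proof}
Note that $\alpha\mu\le1/2$. The error $e_i=x_i-x^*$ satisfies
\begin{equation}\label{eq:e}
e_i=(1-\alpha\mu)e_{i-1}+\alpha\big(\zeta_i-(W_i-\mu)e_{i-1}\big),
\end{equation}
and the last term is a martingale difference. Hence $\E e_i=-(1-\alpha\mu)^ix^*$, which gives the bias bound. Also,
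\[
\E\|e_i\|^2\le\big((1-\alpha\mu)^2+2\alpha^2\Var W_1\big)\E\|e_{i-1}\|^2+2\alpha^2\E\|\zeta_1\|^2 .
\]
The factor in parentheses is at most $1-2\alpha\mu+2\alpha^2C_2\le1-\alpha\mu$. So $\E\|e_i\|^2\le\Delta^2$ for $i\ge n_0$. Summing \eqref{eq:e} over $n_0<i\le n$ gives
\[
\mu n_1(\bar x-x^*)-\sum_{i=n_0+1}^n\zeta_i=-\sum_{i=n_0+1}^n(W_i-\mu)e_{i-1}-\frac{e_n-e_{n_0}}\alpha .
\]
The two terms on the right have $\Lt$ norms at most $\sqrt{n_1C_2}\,\Delta$ and $2\Delta/\alpha$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:inner}}:
\begin{proof}
We apply Lemma \ref{lem:lsa} twice. Both times $\mu\ge c/b$ and $C_2\le C$. Hence the step-size condition holds for large $B$, uniformly in $\theta$, and
\[
\alpha\mu n_0\ge c\kappa^2,\qquad \alpha/\mu\le C/\kappa,\qquad \alpha\sqrt{n_1}\ge\kappa .
\]

For the gradient entry, take $(U,W)=(G_{1,t},G_{2,t})$. Then $\mu=p_t$, $x^*=\nabla\ell_t$, and $\zeta/\mu$ is the corresponding entry of $\xi$. By \eqref{eq:unif}, $\Delta\le C\jt^C/\sqrt\kappa$. Both claims follow for this entry.

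For the value entry, take $(U,W)=(G_{2,t}-1,\,1+s(G_{2,t}-1))$. Then
\[
\mu_s=1+s(p_t-1)\ge\min(1,p_t),\qquad x_s^*=\frac{p_t-1}{\mu_s},\qquad \zeta=\frac{G_{2,t}-p_t}{\mu_s}.
\]
Thus $\Delta\le C/(\mu_s\sqrt\kappa)$, and the remainder has $\Lt$ norm at most $C\mu_s^{-2}(n_1\kappa)^{-1/2}$. Now integrate over $s$, using Minkowski's inequality and
\[
\int_0^1x_s^*\,ds=\ell_t,\qquad \int_0^1|x_s^*|\,ds=|\ell_t|,\qquad \int_0^1\mu_s^{-2}\,ds=\frac1{p_t}\le Cb .
\]
The linear term becomes the average of $(G_{2,t}-p_t)/p_t$, and both claims follow.
\end{proof}

\section{Proof of $\mathbb L^2$ Convergence}\label{app:upper}

We call a quantity \emph{negligible} if its product with $r^j$ tends to zero for every $j$. By admissibility, all positive powers of $1/\kappa$ and of $\omega(B^{1/8})$ are negligible. Let $\bar\Sigma$ be the function equal on each cell to the average of $\Sigma$ over that cell.

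\begin{lemma}\label{lem:pilot}
The pilot uses at most $B/\kappa$ runs. There is a pilot event $\mathcal E$ of probability $1-o(1/B)$ on which the following hold, uniformly over outcomes.
\begin{enumerate}
\item[(a)] $\|\tilde D-D\|\le C\kappa^{-5}\jt^C$ on $\R^d$.
\item[(b)] $\bar\lambda\in\tilde\Lambda$, $\tilde\lambda\to\bar\lambda^\circ$ and $\tilde H\to H$.
\item[(c)] On $\Omega$, $\|\Sigma\|\le Cr^4$ and $\|\bar\Sigma\|\le Cb^2\jt^C$. The integral $\int_\Omega\|\tilde\Sigma-\bar\Sigma\|$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(C\kappa/h)^d=B^{o(1)}$ pilot cells, so the pilot uses $B^{3/4+o(1)}$ runs. Let $\mathcal E$ be the event that, in every pilot cell, each empirical first and second moment of the truncated output is within $\kappa B^{-1/8}$ of its expectation. The summands are bounded by $B^{1/4}$ in absolute value. By Hoeffding's inequality, each deviation has probability at most $2e^{-\kappa^2/2}$. A union bound gives $\Pr(\mathcal E^c)=o(1/B)$. We work on $\mathcal E$ from now on.

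(a) Truncation changes the mean by at most $CB^{-1/8}$, and $\kappa B^{-1/8}=o(h^2)$. On a pilot cell, \eqref{eq:unif} shows that $\|\nabla\ell_t\|\le C\kappa^C$, and that $\ell_t$ and $\nabla\ell_t$ oscillate by at most $C\kappa^Ch=o(1)$. In particular, $p_t$ varies by at most a factor of two on the cell. For every $\theta$ in the cell,
\begin{equation}\label{eq:cell}
\big\|(\tilde p_t,\tilde g_t)-(p_t,\nabla p_t)(\theta)\big\|\le C\kappa^Ch\,\big(p_t(\theta)+h\big).
\end{equation}
On a kept cell this forces $p_t\ge h/2$, so the right side is at most $C\kappa^Ch\,p_t$. Therefore $\|\tilde D-D\|\le C\kappa^Ch\le\kappa^{-5}$ there.

By \eqref{eq:cell} again, a pilot cell that contains a point with $\min_tp_t\ge2h$ is kept. Since $|\ell_t|\le C\jt^C$ and $h=e^{-\sqrt\kappa}$, the kept cells cover $\{\|\theta\|\le\kappa^c\}$ for some $c>0$. Outside the kept cells, $\|\tilde D-D\|=\|D\|\le C\kappa^{-5}\jt^{C+5/c}$.

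(b) Part (a) and Assumption \ref{ass:main}(2) give $\|\tilde L-L\|_{C^2(\Lambda)}\le C\kappa^{-5}$. By stability, $\|\tilde\lambda-\bar\lambda\|\le C\kappa^{-5}$ and $\bar\lambda\to\bar\lambda^\circ$. Continuity of $\nabla^2L^\circ$ then gives $\tilde H\to H$.

(c) We have $\Omega\subset\{\|\theta\|\le r+1\}$, so all its cells are kept. Each contains a point with $b\le r$, so $p_t\ge c/r$ on $\Omega$. The functions $F'$ and $F''$ are bounded by $Cr^2$ and $Cr^3$ on convex sets of the form $\{x_t\ge c/r,\ \|y_t\|\le C\}$. This gives $\|\Sigma\|\le Cr^4$ on $\Omega$. The bound on $\bar\Sigma$ follows from \eqref{eq:xi}, \eqref{eq:unif} and the factor-of-two bound above.

By \eqref{eq:cell}, on $\Omega$ we have $\|\tilde z-Jp\|\le C/\kappa$ and $\|F'(\tilde z)-F'(Jp)\|\le Cr^3/\kappa$. The empirical second moment differs from the cell average of $\E_\theta ZZ^\top$ by at most $C/\kappa$ plus the cell average of $\E_\theta\|Z\|^21\{\|Z\|>B^{1/8}\}$. Finally, $1\le Cr^{d+1}\nu_0$ on $\Omega$, and $dP_{B,\theta}/dP_\theta\le2$. Hence
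\[
\int_\Omega\|\tilde\Sigma-\bar\Sigma\|\le Cr^C\big(\kappa^{-1}+\omega(B^{1/8})\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:design}
On $\mathcal E$, uniformly over outcomes and over $\lambda\in\tilde\Lambda$, the field $V=V[w_\lambda,\tilde v]$ satisfies
\begin{equation}\label{eq:decay}
b\|V\|\le C_jr^{j+2}\jt^{-j}\quad\text{for every }j\ge0,
\end{equation}
and $\int\|V\|_\Sigma^2/\nu\le\W_*^2+o(1)$.
\end{lemma}

\begin{proof}
Assumption \ref{ass:main}(4) and Lemma \ref{lem:pilot}(b) give \eqref{eq:decay} for $V[w_\lambda,0]$. The field $V[0,\tilde v]$ has norm at most $Cr$ and is supported where $b\le r$ and $\|\theta\|\le r$. This proves \eqref{eq:decay}.

The second derivatives of $q$ are bounded, and $h\le1/\kappa$. So for all $v\in\mathcal V_r$ and $\lambda\in\tilde\Lambda$,
\begin{equation}\label{eq:step}
\|\bar V_v\|\le Cr,\qquad \|V[w_\lambda,v]-\bar V_v\|\le Cr/\kappa\qquad\text{on }\Omega .
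\end{equation}
We also use $|\Omega|\le Cr^d$ and the inequality
\begin{equation}\label{eq:pert}
\big(\|A\|_{\Sigma_1}-\|A\|_{\Sigma_2}\big)^2\le\big|\|A\|_{\Sigma_1}^2-\|A\|_{\Sigma_2}^2\big|\le\|A\|^2\|\Sigma_1-\Sigma_2\| .
\end{equation}

\emph{Step 1: $\tilde\W(\tilde v)\le\W_*+o(1)$.} Fix a member $v$ of the dense sequence of flows. It belongs to $\mathcal V_r$ for large $B$. By \eqref{eq:step}, \eqref{eq:pert}, Lemma \ref{lem:pilot}(c) and the Cauchy--Schwarz inequality on $\Omega$,
\[
\tilde\W(\tilde v)\le\tilde\W(v)=\int_\Omega\|V[w_{\tilde\lambda},v]\|_{\bar\Sigma}+o(1).
\]
Take any sequence of outcomes in $\mathcal E$. Then $w_{\tilde\lambda}\to w_*$ pointwise. By the Lebesgue differentiation theorem and the locally uniform convergence of $\Sigma$, also $\bar\Sigma\to\Sigma^\circ$ almost everywhere. The integrand is at most $Cb\jt^C(\|\nabla_\lambda q_{\tilde\lambda}\|+1_{\operatorname{supp}v})$, which has a fixed integrable majorant by Assumption \ref{ass:main}(4). Hence the integral tends to $\W(v)$. Since $\Sigma^\circ$ is locally bounded, the infimum of $\W$ over the dense sequence is $\W_*$.

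\emph{Step 2: the integral over $\Omega$.} On $\Omega$ we have $\nu\ge\underline\nu:=(1-1/\varrho)\nu_1+cr^{-d-2}$. Both $\underline\nu$ and $\bar V_{\tilde v}$ are constant on cells. Therefore
\[
\int_\Omega\frac{\|\bar V_{\tilde v}\|_\Sigma^2}{\nu}
\le\int_\Omega\frac{\|\bar V_{\tilde v}\|_{\bar\Sigma}^2}{\underline\nu}
\le\frac{\big(\tilde\W(\tilde v)+|\Omega|/\kappa\big)^2}{1-1/\varrho}+Cr^C\int_\Omega\|\tilde\Sigma-\bar\Sigma\|
\le\W_*^2+o(1).
\]
By \eqref{eq:step}, $\int_\Omega\|V-\bar V_{\tilde v}\|_\Sigma^2/\nu\le Cr^C/\kappa^2$. Minkowski's inequality gives $\int_\Omega\|V\|_\Sigma^2/\nu\le\W_*^2+o(1)$.

\emph{Step 3: the complement.} Outside $\Omega$ the flow vanishes, so $V\xi=w_\lambda\sum_t(G_{2,t}/p_t-1)$ and $\|V\|_\Sigma\le Cb\|\nabla_\lambda q_\lambda\|$. Since $\nu\ge\nu_0/\varrho$, Assumption \ref{ass:main}(4) gives
\[
\int_{\Omega^c}\frac{\|V\|_\Sigma^2}{\nu}\le C\varrho\int_{\|\theta\|>\varrho}\jt^{-d-2}\le\frac C\varrho\to0.\qedhere
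\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}}:
\begin{proof}
Since $\Lambda$ is bounded, events of probability $o(1/B)$ do not affect the claim. Condition on a pilot outcome in $\mathcal E$. All bounds below are uniform in that outcome.

\emph{The budget.} On the unit ball, $\nu\ge c/r$ and $n\le C\kappa^4$. So $\bar n\le Cr\kappa^4$, and
\begin{equation}\label{eq:K}
K=B^{1-o(1)},\qquad K\bar n=(1-o(1))B .
\end{equation}
We have $n\le4b^2\kappa^4$ everywhere. Hence the costs $n(\theta_k)$ are i.i.d., are at most $4B/\kappa^4$, and have mean at most $\bar n$. Their sum has mean at most $(1-2/\kappa)B$ and variance at most $4B^2/\kappa^4$. By Bernstein's inequality, it exceeds $(1-1/\kappa)B$ with probability at most $e^{-c\kappa^2}$. We may therefore analyze the loop without its early exit.

\emph{The bias.} Let $\E_k$ denote expectation given the first $k-1$ iterations. By \eqref{eq:parts},
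\[
\E_kS_k-\tilde H^{-1}\nabla L(\lambda_{k-1})=\int_{\Theta_B}V_k(\E_\theta\hat D-D)+\int_{\Theta_B^c}V_k(\tilde D-D).
\]
By Proposition \ref{prop:inner} and \eqref{eq:decay}, the first term has norm at most $Cr^Ce^{-c\kappa^2}$. On $\Theta_B^c$ we have $1\le b\kappa^4/\sqrt B$. By Lemma \ref{lem:pilot}(a) and \eqref{eq:decay}, the second term has norm at most $Cr^C/(\kappa\sqrt B)$. So the bias is bounded by a deterministic $\epsilon_B=o(B^{-1/2})$.

\emph{The variance.} By Proposition \ref{prop:inner}, Lemma \ref{lem:pilot}(a) and $n\le4b^2\kappa^4$, at each $\theta$,
\[
\big(n\,\E_\theta\|V_k(\hat D-\tilde D)\|^2\big)^{1/2}\le\sqrt{1+1/\kappa}\,\|V_k\|_\Sigma+C\kappa^{-1/2}\,b\jt^C\|V_k\| .
\]
By \eqref{eq:decay} and $1/\nu\le Cr\jt^{d+1}$, the last term has negligible norm in $L^2(d\theta/\nu)$. Minkowski's inequality and Lemma \ref{lem:design} now give
\[
\E_k\|S_k-\E_kS_k\|^2\le\frac1{\bar n}\int_{\Theta_B}\frac{n\,\E_\theta\|V_k(\hat D-\tilde D)\|^2}{\nu}\le\varsigma^2,\qquad \varsigma^2=\frac{\W_*^2+o(1)}{\bar n}.
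\]

\emph{The slow recursion.} By Lemma \ref{lem:pilot}(b) and $\nabla L(\bar\lambda)=0$, there is $\eta=\eta_B\to0$ such that
\[
\|\tilde H^{-1}\nabla L(\lambda)+\lambda-\bar\lambda\|\le\eta\|\lambda-\bar\lambda\|\qquad(\lambda\in\tilde\Lambda).
\]
Put $a_k=\|\lambda_k-\bar\lambda\|_{\Lt}$. The projection is nonexpansive and fixes $\bar\lambda$. Separating the conditional mean of $S_k$ from its noise gives
\[
k^2a_k^2\le\big((k-1+\eta)a_{k-1}+\epsilon_B\big)^2+\varsigma^2 .
\]
Let $\gamma_k=\prod_{i=1}^{k-1}(1+\eta/i)$ and $y_k=ka_k/\gamma_k$ for $k\ge1$. Let $y_0=1$, so that $y_0\ge\eta a_0$. Then $y_k^2\le(y_{k-1}+\epsilon_B/\gamma_k)^2+\varsigma^2/\gamma_k^2$ for all $k\ge1$. For $x,y,z\ge0$ we have $(x+\sqrt y)^2+z\le(x+\sqrt{y+z})^2$, so induction gives
\[
y_K\le1+\epsilon_B\sum_{k\le K}\gamma_k^{-1}+\varsigma\Big(\sum_{k\le K}\gamma_k^{-2}\Big)^{1/2}.
\]
Since $\gamma_K/\gamma_k\le(eK/k)^\eta$, comparison of the sums with integrals yields
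\[
a_K\le e^\eta\Big(K^{\eta-1}+\frac{\epsilon_B}{1-\eta}+\frac{\varsigma}{\sqrt{(1-2\eta)K}}\Big)=\frac{\W_*+o(1)}{\sqrt B},
\]
where the last step uses \eqref{eq:K}. The sequence $P_B$ was arbitrary, so the theorem follows.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

From here on, unmarked symbols again refer to $P$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:dual}}:
\begin{proof}
The matrix $F'(Jp)$ is invertible and continuous, so $\Sigma$ is continuous and positive definite. For a feasible $\Phi$ and any flow, \eqref{eq:parts} and the Cauchy--Schwarz inequality give $\mathcal A(\Phi)=\int\tr(V[w_*,v]J\Phi)\le\W(v)$. So the supremum is at most $\W_*$.

Conversely, $\W_*$ is the distance in $L^1(\R^d;\R^{l\times m})$ from $V[w_*,0]\Sigma^{1/2}$ to the subspace of fields $V[0,v]\Sigma^{1/2}$. By the Hahn--Banach theorem, there is a measurable $U:\R^d\to\R^{m\times l}$ with $\|U\|\le1$ such that
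\[
\int\tr\big(V[w_*,0]\Sigma^{1/2}U\big)=\W_*,\qquad \int\tr\big(V[0,v]\Sigma^{1/2}U\big)=0\quad\text{for all flows }v .
\]
Let $\Phi$ consist of the value entries of the locally bounded field $\Sigma^{1/2}U$. The second identity says that the remaining entries are the weak gradients of $\Phi$. Thus $J\Phi=\Sigma^{1/2}U$. The first identity says that $\mathcal A(\Phi)=\W_*$, with an absolutely convergent integral. It remains to cut off and smooth $\Phi$.

For $e\in\R^d$, define the linear map $Q_e(x_t,y_t)_t=(0,x_te)_t$. For $z=(a_t,u_t)_t$, the variable $z^\top Q_e\xi$ equals $\sum_t(e^\top u_t/p_t)G_{2,t}$ up to an additive constant. The coefficient of $G_{1,t}$ in $z^\top\xi$ is $u_t/p_t$. Assumption \ref{ass:noise}(2) therefore gives $Q_e\Sigma Q_e^\top\preceq C\jt^2\|e\|^2\Sigma$, that is,
\[
\|\Sigma^{-1/2}Q_e\Sigma^{1/2}\|_{\rm op}\le C\jt\|e\| .
\]

Fix $\eta>0$. Since $\int_0^\infty dx/(1+x)=\infty$, there is $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\|\nabla\chi\|\le\eta/\jt$ that equals one on any prescribed ball. From $J(\chi\Phi)=\chi J\Phi+Q_{\nabla\chi}J\Phi$ we get $\|\Sigma^{-1/2}J(\chi\Phi)\|\le1+C\eta$ almost everywhere. If the ball is large enough, then $\mathcal A(\chi\Phi)\ge\W_*-\eta$.

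Now mollify $\chi\Phi$. Mollification commutes with $J$. Also, $\|\Sigma(\theta)^{-1/2}\Sigma(\theta')^{1/2}\|_{\rm op}\le1+\eta$ for sufficiently close points of a compact set. A sufficiently fine mollification $\Psi\in C_c^\infty$ thus satisfies $\mathcal A(\Psi)\ge\W_*-2\eta$ and $\|\Sigma^{-1/2}J\Psi\|\le(1+\eta)(1+C\eta)$ everywhere. Rescale $\Psi$ and let $\eta\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}:
\begin{proof}
Theorem \ref{thm:upper} bounds the upper limit. For the lower limit, fix $\eta>0$ and a feasible $\Phi$ in Proposition \ref{prop:dual}.

\emph{A parametric family of simulators.} Put $\xi^\tau=\xi1\{\|\xi\|\le\tau\}$ and $\Sigma_\tau=\E_\theta\xi^\tau(\xi^\tau)^\top$. By uniform integrability, $\Sigma_\tau\to\Sigma$ uniformly on the support of $\Phi$. For a large fixed $\tau$, define
\[
g_\theta(Z)=(J\Phi)^\top\Sigma_\tau^{-1}(\xi^\tau-\E_\theta\xi^\tau)\in\R^l
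\]
on that support, and $g_\theta=0$ elsewhere. Then $g$ is bounded, and
\[
\E_\theta g_\theta=0,\qquad \E_\theta\,\xi g_\theta^\top=J\Phi,\qquad \E_\theta\|g_\theta\|^2\le\|\Sigma_\tau^{-1/2}J\Phi\|^2\le1+\eta .
\]
For small $a\in\R^l$, let $dP_\theta^a=(1+a^\top g_\theta)\,dP_\theta$, and put $\phi=\sum_ja_j\phi^j$. Under $P^a_\theta$, the vector $\xi$ has mean $J\phi$. By \eqref{eq:xi}, $G_{2,t}$ then has mean $p_t(1+\phi_t)$, and $G_{1,t}$ has mean
\[
p_t\nabla\phi_t+p_t(1+\phi_t)\nabla\ell_t=\nabla\big(p_t(1+\phi_t)\big).
\]
So $P^a$ is a simulator for the likelihoods $p_t(1+\phi_t)$. It belongs to $\U_{\delta_B}$ when $\|a\|\le c\delta_B$.

Its ELBO is $L(\lambda)+\int q_\lambda\sum_t\log(1+\phi_t)$. By stability and the implicit function theorem, $\psi(a)=\bar\lambda(P^a)$ is $C^1$ near zero, with $\partial_j\psi(0)=\int w_*\sum_t\phi_t^j$. Hence $\Div\psi(0)=\mathcal A(\Phi)$.

\emph{The information.} Take any algorithm, padded so that it makes exactly $B$ runs. The law of its history under $P^a$, including its private randomness, has density
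\[
f_a=\prod_{i=1}^B\big(1+a^\top g_{\theta_i}(Z_i)\big)
\]
with respect to the law under $P$. The score $\nabla_a\log f_a=\sum_ig_{\theta_i}/(1+a^\top g_{\theta_i})$ is a sum of martingale differences under $P^a$. The conditional second moment of the $i$th term is $\int\|g_{\theta_i}\|^2(1+a^\top g_{\theta_i})^{-1}dP_{\theta_i}$. Therefore, for $\|a\|\le c\delta_B$,
\[
\E_{P^a}\|\nabla_a\log f_a\|^2\le\frac{B(1+\eta)}{1-C\delta_B}.
\]

\emph{The van Trees argument.} Take a smooth density on the unit ball of $\R^l$ with compact support and finite Fisher information. Rescale it to a density $\mu_B$ on $\{\|a\|\le c\delta_B\}$. Then $\int\|\nabla\mu_B\|^2/\mu_B\,da\le C\delta_B^{-2}=o(B)$. For each history, integration by parts gives
\[
\int(\hat\lambda-\psi(a))^\top\nabla_a(f_a\mu_B)\,da=\int\Div\psi(a)\,f_a\mu_B\,da .
\]
We may assume $\hat\lambda\in\Lambda$, since projection does not increase the loss. Take expectations under $P$ and apply the Cauchy--Schwarz inequality. The score has mean zero, so the two informations add, and
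\[
\int\E_{P^a}\|\hat\lambda-\psi(a)\|^2\mu_B\,da\ \ge\ \frac{\big(\int\Div\psi\;\mu_B\,da\big)^2}{B(1+\eta)/(1-C\delta_B)+C\delta_B^{-2}}=\frac{\mathcal A(\Phi)^2+o(1)}{(1+\eta)B}.
\]
The right side does not depend on the algorithm. Let $B\to\infty$, then $\eta\to0$, and apply Proposition \ref{prop:dual}.
\end{proof}

\section{Proofs for the Gaussian Location Model}\label{app:examples}

\noindent\textbf{Proof of Proposition \ref{prop:gauss}}:
\begin{proof}
Unbiasedness follows from $\int_{-\infty}^y(-x)\varphi(x)dx=\varphi(y)$ and $\int_{-\infty}^y(1-x^2)\varphi(x)dx=y\varphi(y)$. We have $\|Z\|\le C(1+X^2)$, and each $\ell_t$ is quadratic. Up to a constant, $-L$ is the Kullback--Leibler divergence from $q_\lambda$ to the Gaussian posterior, whose variance is $(T+\sigma_0^{-2})^{-1}<1$. These facts give Assumption \ref{ass:main}. The bound on $Z$ also gives uniform integrability and, by dominated convergence, continuity of the covariance.

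Order the observations. The points $Y_t-\theta$ split $\R$ into intervals $I_1,\dots,I_{T+1}$, whose lengths are bounded below independently of $\theta$. Put $\hat a_j=\sum_{t\ge j}a_t$ and $\hat u_j=\sum_{t\ge j}u_t$. On $\{X\in I_j\}$,
\[
U:=\sum_t(a_tG_{2,t}+u_tG_{1,t})=-\hat a_jX+\hat u_j(1-X^2),\qquad W:=\sum_tu_tG_{2,t}=-\hat u_jX .
\]

Some $I_j$ meets $[0,1]$ in an interval of length at least $1/(T+1)$. On it, for any real $s$, the variable $1-sU$ is a polynomial in $X$ with coefficient vector $(1-s\hat u_j,s\hat a_j,s\hat u_j)$, of norm at least $1/\sqrt2$. By compactness, $\E(1-sU)^2\ge c$. Minimizing over $s$ gives
\begin{equation}\label{eq:var}
\Var U\ge c\,\E U^2 .
\end{equation}
Since $\E U^2>0$ unless all $a_t$ and $u_t$ vanish, the covariance is positive definite.

Next, consider the probability density proportional to $x^2\varphi(x)1_{I_j}(x)$, and let $x_0\le C\jt$ be the distance from $I_j$ to zero. This density is bounded by $C(1+x_0)$. Indeed, if $x_0\le2$, the normalizing constant is bounded below. If $x_0>2$, then $x^2\varphi(x)$ is at least a constant fraction of its maximum over $I_j$ on a subinterval of length $c/x_0$.

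The map $x\mapsto x-1/x$ has two monotone branches, each with slope at least one. So the image of this density is bounded by $C\jt$. A variable whose density is bounded by $A$ has second moment at least $1/(12A^2)$ about any point. Since $U=-X(\hat a_j+\hat u_j(X-1/X))$ on $\{X\in I_j\}$, we obtain
\[
\E\big[U^21\{X\in I_j\}\big]\ge c\jt^{-2}\,\E\big[W^21\{X\in I_j\}\big].
\]
Summing over $j$ and using \eqref{eq:var} gives Assumption \ref{ass:noise}(2).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:gap}}:
\begin{proof}
Part 1 follows from Proposition \ref{prop:gauss} and Theorem \ref{thm:upper}. For the other parts, note that $p_1=\varphi$ and $\bar\lambda=0$. Conditions (1)--(3) of Assumption \ref{ass:main}, and hence stability, hold for every $\sigma$.

The functions $1$, $x$ and $x^2$ are linearly independent on $[-1,1]$. So there is a bounded $g:\R\to\R^2$, vanishing outside $[-1,1]$, with
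\[
\E g(X)=0,\qquad \E\big[(-X,\,1-X^2)^\top g(X)^\top\big]=I .
\]
For $\theta\le-1$, \eqref{eq:glr} shows that $g(X)=g(-G_{2,1})1\{Z\ne0\}$ is a function of $Z$, and that $\E_\theta Zg(X)^\top=I$.

Fix a smooth nonzero $\chi\ge0$ supported in $[-1,0]$. For $\rho\ge2$, put
\[
\phi(\theta)=\frac{c\,\chi(\theta+\rho)}{\log B},\qquad dP'_\theta=\big(1+g^\top J(\varphi\phi)(\theta)\big)\,dP_\theta .
\]
Then $P'$ is a simulator for $\varphi(1+\phi)$, and $P'\in\U_{1/\log B}$ if $c$ is small. Its ELBO has an interior maximizer and a bounded second derivative. Its derivative at zero is $\sigma^{-2}\int\theta q_0\log(1+\phi)$. Hence
\begin{equation}\label{eq:shift}
|\bar\lambda(P')|\ge\frac c{\log B}\,e^{-(\rho+1)^2/(2\sigma^2)} .
\end{equation}
Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we get
\[
\mathrm{KL}(P_\theta\,\|\,P'_\theta)\le C\|J(\varphi\phi)(\theta)\|^2\le C\rho^2e^{-\rho^2}1\{\theta\le-\rho\}.
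\]

For a $q$-sampling algorithm, each query satisfies $\Pr(\theta_i\le-\rho)\le e^{-(\rho-1)^2/(2\sigma^2)}$. Put $\gamma=1+1/(2\sigma^2)$ in that case, and $\gamma=1$ for a general algorithm. By the chain rule, the divergence between the laws of the history under $P$ and $P'$ is at most $CB\rho^2e^{-\gamma(\rho-1)^2}$. This tends to zero for $\rho=\sqrt{(\log B)/\gamma}+2$. By Pinsker's inequality, so does the total variation distance. Therefore
\[
2\mathcal R_B\ge\E_P|\hat\lambda|+\E_{P'}|\hat\lambda-\bar\lambda(P')|\ge(1-o(1))\,|\bar\lambda(P')| .
\]
By \eqref{eq:shift}, the right side is at least $B^{-1/(2\sigma^2\gamma)-o(1)}$. This proves parts 2 and 3.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2013)]{bach2013}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems}, 26, 2013.

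\bibitem[Beckmann(1952)]{beckmann1952}
M.~Beckmann. A continuous model of transportation. \emph{Econometrica}, 20:643--660, 1952.

\bibitem[Blanchet and Glynn(2015)]{blanchetglynn2015}
J.~Blanchet and P.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.

\bibitem[Blanchet et~al.(2015)]{blanchetchen2015}
J.~Blanchet, N.~Chen, and P.~Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. In \emph{Winter Simulation Conference}, 2015.

\bibitem[Chopin et~al.(2024)]{chopin2024}
N.~Chopin, F.~R. Crucinio, and S.~S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

\bibitem[Doan(2024)]{doan2024}
T.~T. Doan. Fast nonlinear two-time-scale stochastic approximation: Achieving $O(1/k)$ finite-sample complexity. arXiv:2401.12764, 2024.

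\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270, 1994.

\bibitem[Elfving(1952)]{elfving1952}
G.~Elfving. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics}, 23:255--262, 1952.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Han et~al.(2024)]{han2024}
Y.~Han, X.~Li, and Z.~Zhang. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893, 2024.

\bibitem[He et~al.(2022)]{he2022}
Z.~He, Z.~Xu, and X.~Wang. Unbiased MLMC-based variational Bayes for likelihood-free inference. \emph{SIAM Journal on Scientific Computing}, 44(4):A1884--A1910, 2022.

\bibitem[Hu et~al.(2021)]{hu2021}
Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{Advances in Neural Information Processing Systems}, 34, 2021.

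\bibitem[Jankowiak and Obermeyer(2018)]{jankowiak2018}
M.~Jankowiak and F.~Obermeyer. Pathwise derivatives beyond the reparameterization trick. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, Z.~Lin, and Y.~Peng. Beyond likelihood ratio bias: Nested multi-time-scale stochastic approximation for likelihood-free parameter estimation. arXiv:2411.12995, 2024 (revised version).

\bibitem[Mokkadem and Pelletier(2006)]{mokkadem2006}
A.~Mokkadem and M.~Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Annals of Applied Probability}, 16:1671--1702, 2006.

\bibitem[Parmas and Sugiyama(2021)]{parmas2021}
P.~Parmas and M.~Sugiyama. A unified view of likelihood ratio and reparameterization gradients. In \emph{Artificial Intelligence and Statistics}, 2021. arXiv:2105.14900.

\bibitem[Peng et~al.(2018)]{peng2018}
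Y.~Peng, M.~C. Fu, J.-Q. Hu, and B.~Heidergott. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. \emph{Operations Research}, 66:487--499, 2018.

\bibitem[Peng et~al.(2020)]{peng2020}
Y.~Peng, M.~C. Fu, B.~Heidergott, and H.~Lam. Maximum likelihood estimation by Monte Carlo simulation: Toward data-driven stochastic modeling. \emph{Operations Research}, 68:1896--1912, 2020.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30:838--855, 1992.

\bibitem[Sagnol(2011)]{sagnol2011}
G.~Sagnol. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. \emph{Journal of Statistical Planning and Inference}, 141:1684--1708, 2011.

\bibitem[Sarkar and Aggarwal(2026)]{sarkar2026}
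D.~Sarkar and V.~Aggarwal. Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it. arXiv:2606.14488, 2026.

\bibitem[Tran et~al.(2017)]{tran2017}
M.-N. Tran, D.~J. Nott, and R.~Kohn. Variational Bayes with intractable likelihood. \emph{Journal of Computational and Graphical Statistics}, 26:873--882, 2017.

\end{thebibliography}

\end{document}
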